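# The dimension-free complexity of consistent systems of monotone variational inequalities: a squaring law and the exponent 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, the worst-case number of oracle rounds needed to solve a consistent system of finitely many monotone variational inequalities to a small accuracy $\varepsilon$. The feasible set is a known bounded closed convex subset of a Hilbert space of unrestricted dimension. A round evaluates each operator once, and accuracy is measured by the largest Minty gap. For $\nu$-Hölder operators, $0\le\nu\le1$, one inequality needs order $\varepsilon^{-2/(1+\nu)}$ rounds, while systems of two or more need order $\varepsilon^{-4/(1+\nu)}$. For systems of inverse-strongly monotone operators the order is $\varepsilon^{-3/2}$. We also find the sharp order for the system formed by $I-V$ and $I-S$, where $V$ has contraction constant in $[1/2,1)$ and $S$ is nonexpansive. The upper bounds for systems come from a multistep hybrid extragradient method. The lower bounds hold for randomized methods with any local oracle.

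## 1 Introduction

Let $H$ be a real Hilbert space, $\Omega\subset H$ a nonempty closed convex set and $P_\Omega$ the metric projection onto it. Given monotone mappings $A_1,\dots,A_m:\Omega\to H$, we study the system of variational inequalities which asks for $x^*\in\Omega$ with

$$\langle A_iy,x^*-y\rangle\le0,\qquad \forall y\in\Omega,\ i=1,\dots,m. \tag{1.1}$$

For continuous mappings, Minty's lemma shows that (1.1) is equivalent to $\langle A_ix^*,y-x^*\rangle\ge0$ for all $y$ and $i$. We write $\Xi$ for the solution set and call the system *consistent* if $\Xi\ne\emptyset$. The accuracy of a point is measured by the Minty gap

$$G(x)=\max_{1\le i\le m}\ \sup_{y\in\Omega}\langle A_iy,x-y\rangle. \tag{1.2}$$

The case $m=1$ is well understood. In 1976, Korpelevich [1] introduced the extragradient method. In 2004, Nemirovski [2] proved that its averaged iterates reach $G\le\varepsilon$ in $O(\varepsilon^{-1})$ steps for a Lipschitz operator on a bounded set. For a $\nu$-Hölder operator the bound is $O(\varepsilon^{-2/(1+\nu)})$; see [2, 3]. Matching lower bounds for $\nu=0$ and $\nu=1$ are standard [4, 5].

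For $m\ge2$, the literature has concentrated on convergence. In 2012, Censor, Gibali, Reich and Sabach [6] gave a strongly convergent method for common solutions. Kong et al. [7] and Ceng et al. [8] then studied the system of hierarchical variational inequalities (SHVI)

$$\langle(\mu F-\gamma V)x^*,y-x^*\rangle\ge0,\qquad \langle(\mu F-\gamma S)x^*,y-x^*\rangle\ge0,\qquad\forall y\in\Omega. \tag{1.3}$$

Here $V$ is a $\rho$-contraction, $S$ is nonexpansive, $I-\mu F$ is $(1-\tau)$-Lipschitz and $0<\gamma\le\tau\le1$. The set $\Omega$ is an intersection of fixed point sets and other solution sets. The scheme of [8] uses a convex combination of the two operators. It converges strongly for a consistent system under hypotheses that include $\|x_{n+1}-x_n\|\to0$, and no rate is given.

This raises a basic question: is a consistent system harder to solve than one inequality? For gradients of convex functions one can minimize the sum. For general monotone operators this reduction fails, since a rotation by a right angle and its negative have sum zero. Complexity results for nested inequalities [9, 10] and for finite sums [11] concern different problems and do not bound (1.2).

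We answer the question for a known bounded set $\Omega$, with no restriction on the dimension. The worst-case numbers of rounds for small $\varepsilon$ are as follows.

| Operators | One inequality | Consistent system, $m\ge2$ |
|---|---|---|
| monotone, bounded | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-4})$ |
| monotone, $\nu$-Hölder | $\Theta(\varepsilon^{-2/(1+\nu)})$ | $\Theta(\varepsilon^{-4/(1+\nu)})$ |
| monotone, Lipschitz | $\Theta(\varepsilon^{-1})$ | $\Theta(\varepsilon^{-2})$ |
| inverse-strongly monotone | $O(\varepsilon^{-1})$ | $\Theta(\varepsilon^{-3/2})$ |

In the first three rows, a second inequality squares the cost. This happens even when the second operator is a known linear map of rank two. It does not happen for two convex–concave saddle point problems (Proposition 3.1). Thus systems separate monotone operators from zero-sum games by a polynomial factor.

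For (1.3) with $\mu F=I$, $\gamma=1$ and $1/2\le\rho<1$, the sharp order is

$$\frac1{1-\rho}\log\bigl(1+(1-\rho)\varepsilon^{-3/2}\bigr).$$

Some knowledge of $\Omega$ is necessary. If it is accessible only through a nonexpansive mapping $T$ with $\Omega=\operatorname{Fix}(T)$, there is no finite dimension-free bound (Proposition 3.2).

## 2 Preliminaries

We use the standard facts that $\langle x-P_\Omega x,v-P_\Omega x\rangle\le0$ and $\|P_\Omega x-v\|^2\le\|x-v\|^2-\|x-P_\Omega x\|^2$ for $v\in\Omega$. The function $G$ is convex and weakly lower semicontinuous, it is nonnegative on $\Omega$, and $\Xi=\{x\in\Omega:G(x)=0\}$.

A mapping $A$ is $\beta$-inverse-strongly monotone ($\beta$-ism) if $\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2$. Recall that $I-S$ is $\frac12$-ism exactly when $S$ is nonexpansive.

### 2.1 Problem classes and methods

**Definition 2.1** Let $\operatorname{diam}\Omega\le D$.

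(a) For $0\le\nu\le1$, the class $\mathcal H_\nu$ consists of the consistent systems of monotone mappings satisfying $\|A_ix-A_iy\|\le L\|x-y\|^\nu$. For $\nu=0$ the right side means $L$. An $\varepsilon$-solution is a point $x\in\Omega$ with $G(x)\le\varepsilon LD^{1+\nu}$.

(b) For $\frac12\le q\le1$, the class $\mathcal N_q$ consists of the consistent systems $A_i=I-S_i$, where every $S_i:\Omega\to H$ is nonexpansive and $S_1$ is $q$-Lipschitz. An $\varepsilon$-solution is a point $x\in\Omega$ with $G(x)\le\varepsilon D^2$.

A *method* knows $H$, $\Omega$, $\varepsilon$ and the parameters of the class. In one *round* it queries each $A_i$ at one point of $\Omega$, which may depend on $i$. All other computations are free. The method may be randomized, and it is assumed measurable.

We write $N_m(\mathcal C,\varepsilon)$ for the least number of rounds in which some method returns an $\varepsilon$-solution with probability at least $2/3$, for every system of $m$ inequalities in $\mathcal C$ and every $H$ and $\Omega$. By scaling, this number does not depend on $L$ or $D$.

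Our upper bounds are deterministic and use only operator values. Our lower bounds allow any *local oracle*, whose answer at $x$ is determined by the restriction of the operator to an arbitrarily small neighbourhood of $x$. This includes all derivatives that exist at $x$.

The symbol $\asymp$ denotes two-sided bounds with absolute constants. For $s>0$, put

$$\Phi_s(t)=s^{-1}\log(1+st),\qquad \Phi_0(t)=t.$$

This function is increasing and concave in $t\ge0$ and nonincreasing in $s$. In particular,

$$\frac{t}{1+st}\le\Phi_s(t),\qquad \Phi_s(ct)\ge c\,\Phi_s(t)\quad(0\le c\le1). \tag{2.1}$$

### 2.2 The extragradient step

The following estimate is standard; see [2, 3].

**Lemma 2.1** *Suppose that $\|Ax-Ay\|\le\|x-y\|^\nu$ on $\Omega$. Let $\theta>0$ and $0<2\lambda\le\theta^{1-\nu}$. For $u\in\Omega$, put $y=P_\Omega(u-\lambda Au)$ and $u^+=P_\Omega(u-\lambda Ay)$. Then, for all $v\in\Omega$,*

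$$\|u^+-v\|^2+\tfrac34\|u-y\|^2+2\lambda\langle Ay,y-v\rangle\le\|u-v\|^2+\tfrac14(1-\nu)\theta^2. \tag{2.2}$$

*Proof* The projection inequality for $u^+$ gives

$$\|u^+-v\|^2\le\|u-v\|^2-\|u-y\|^2-\|y-u^+\|^2+2\langle u-\lambda Ay-y,u^+-y\rangle-2\lambda\langle Ay,y-v\rangle.$$

By the projection inequality for $y$, the fourth term on the right is at most

$$2\lambda\langle Au-Ay,u^+-y\rangle\le\lambda^2\|u-y\|^{2\nu}+\|u^+-y\|^2.$$

Finally, $4\lambda^2\|u-y\|^{2\nu}\le(1-\nu)\theta^2+\|u-y\|^2$ by the weighted arithmetic–geometric mean inequality. □

Suppose that $\operatorname{diam}\Omega\le1$, and make $N$ such steps with $\theta=N^{-1/2}$ and $2\lambda=\theta^{1-\nu}$. Summing (2.2), we obtain

$$\frac1N\sum_{t=0}^{N-1}\langle Ay_t,y_t-v\rangle\le\tfrac54N^{-(1+\nu)/2},\qquad\forall v\in\Omega. \tag{2.3}$$

### 2.3 Technical lemmas

We first record a version of the random chain argument of [12, 13]. Fix integers $N<K<d$ and a number $\eta>0$. The first $K$ coordinates of $\mathbb R^d$ will be hidden from the method. Put

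$$O_t=\{\xi\in\mathbb R^d:|\xi_j|<\eta\ \text{ for }t\le j\le K\}.$$

Call $f:\mathbb R^d\to\mathbb R^d$ an *$N$-chain* if, for $1\le t\le N$, its restriction to $O_t$ does not depend on the coordinates $t+1,\dots,K$, and these coordinates of its values vanish.

Let $H=(\mathbb R^k)^K\times\mathbb R^{d-K}$, and let $\Omega$ be its closed unit ball. Unit vectors $v_1,\dots,v_K\in\mathbb R^k$ define an isometric embedding

$$E\xi=(\xi_1v_1,\dots,\xi_Kv_K,\xi_{K+1},\dots,\xi_d).$$

If $A=\Lambda+f$, where $\Lambda$ is diagonal with entries in $[0,1]$, define the *lift*

$$\hat A=\hat\Lambda+EfE^*,$$

where $\hat\Lambda$ multiplies the $j$th block by $\Lambda_{jj}$. The lift is the orthogonal sum of a copy of $A$ and a positive semidefinite linear map. It therefore inherits monotonicity, and $\hat AE=EA$.

Testing (1.2) at points $Ey$ shows that the gap $\hat G$ of a lifted system satisfies

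$$\hat G(x)\ge G(E^*x), \tag{2.4}$$

where $G$ refers to the unit ball of $\mathbb R^d$.

**Lemma 2.2** *Let $f$ be an $N$-chain, let $k\ge10(N+1)/\eta^2$, and choose the $v_j$ independently and uniformly on the unit sphere. Suppose that a method queries a local oracle for $\hat A$ at $x^1,\dots,x^N\in\Omega$ and returns $x^{N+1}\in\Omega$. With probability at least $9/10$,*

$$E^*x^t\in O_t,\qquad 1\le t\le N+1.$$

*Consequently, for some fixed $E$, this event has probability at least $9/10$ over the randomness of the method.*

*Proof* Fix the random seed of the method, and extend the method arbitrarily to answers that it would otherwise never receive. Let $E_t$ be obtained from $E$ by replacing $v_{t+1},\dots,v_K$ by zero. On the open set $\{x:E^*x\in O_t\}$ we have $EfE^*=E_tfE_t^*$.

Consider the simulated run in which query $t$ is answered using $\hat\Lambda+E_tfE_t^*$. In that run, $x^t$ depends only on $v_1,\dots,v_{t-1}$. Hence

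$$\mathbb E\sum_{j=t}^K(E^*x^t)_j^2\le1/k.$$

By Markov's inequality and a union bound, all the inclusions hold in the simulated run with probability at least $1-(N+1)/(k\eta^2)$. On that event the simulated and actual runs coincide, by induction on $t$. Fubini's theorem completes the proof. □

The next operator plays the role of the maximum function in the lower bounds of [4]. It selects early coordinates first, and its Lipschitz constant does not grow with the dimension.

**Lemma 2.3** *Let $z>0$. For $x\in\mathbb R^n$, define*

$$r_0=z+\min_jx_j,\qquad r_j=\min\{r_{j-1},x_j\},\qquad (Bx)_j=r_j-r_{j-1}\quad(1\le j\le n).$$

*Then the following hold.*

(i) *$B$ is monotone, and $\|Bx-Bx'\|\le2z^{1-\nu}\|x-x'\|^\nu$ for every $\nu\in[0,1]$.*

(ii) *On the set where $x_j>x_t$ for all $j>t$, the vector $Bx$ depends only on $x_1,\dots,x_t$, and $(Bx)_j=0$ for $j>t$.*

(iii) *The equation $Bx+x/n=0$ has a solution $p^0$ with $z/2\le p^0_j\le2z$ for all $j$.*

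*Proof* Put $o_j=x_j-(Bx)_j=\max\{r_{j-1},x_j\}$. The pair $(r_j,o_j)$ is the increasing rearrangement of $(r_{j-1},x_j)$, and sorting a pair is nonexpansive. Thus the differences corresponding to two inputs satisfy

$$|\Delta r_j|^2+|\Delta o_j|^2\le|\Delta r_{j-1}|^2+|\Delta x_j|^2.$$

Since $r_n=\min_jx_j=r_0-z$, we have $\Delta r_n=\Delta r_0$. Summation now shows that $I-B$ is nonexpansive. Hence $B$ is monotone and 2-Lipschitz.

The coordinates of $Bx$ are nonpositive and sum to $-z$, so $\|Bx\|\le z$. Therefore $\|Bx-Bx'\|\le2\min\{z,\|x-x'\|\}$, which proves (i).

Under the hypothesis of (ii), the minimum is attained among the first $t$ coordinates, and $r_j=r_t$ for $j>t$. This proves (ii).

For (iii), set

$$p^0_j=\frac{z(1+1/n)^{n-j}}{(1+1/n)^n-1},\qquad 0\le j\le n.$$

These numbers decrease with $j$, and $p^0_0=p^0_n+z$. At the vector $p^0=(p^0_1,\dots,p^0_n)$ we thus have $r_j=p^0_j$ and $(Bp^0)_j=-p^0_j/n$. The bounds follow from $2\le(1+1/n)^n\le e$. □

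Throughout the lower bounds, we use the function

$$\sigma(t)=\operatorname{sign}(t)(|t|-\eta)_+.$$

It vanishes on $[-\eta,\eta]$, and its difference quotients lie in $[0,1]$.

## 3 Main results

We begin with the method. Its outer step is Haugazeau's projection [14], which was combined with extragradient steps in [6, 15]. The half-spaces are of the type used in [16]. The improved complexity comes from running a block of extragradient steps for each operator before projecting.

**Theorem 3.1** *Let a system belong to $\mathcal H_\nu$ with $L=D=1$. Choose $x_0\in\Omega$, positive integers $\ell_k$ and step sizes $\lambda_k>0$. For $k\ge0$, $1\le i\le m$ and $0\le t<\ell_k$, define*

$$\begin{cases}
u_{i,0}=x_k,\\
y_{i,t}=P_\Omega(u_{i,t}-\lambda_kA_iu_{i,t}),\\
u_{i,t+1}=P_\Omega(u_{i,t}-\lambda_kA_iy_{i,t}),\\
Q_k=\{v\in\Omega:\langle A_iy_{i,t},v-y_{i,t}\rangle\le0\ \text{ for all }i,t\},\\
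R_k=\{v\in H:\langle x_0-x_k,v-x_k\rangle\le0\},\\
x_{k+1}=P_{Q_k\cap R_k}x_0.
\end{cases}\tag{3.1}$$

*Put $d_k=\|x_{k+1}-x_k\|$ and $x^*=P_\Xi x_0$. The iteration is well defined, step $k$ uses $2\ell_k$ rounds, and*

$$\sum_{k\ge0}d_k^2\le\|x_0-x^*\|^2. \tag{3.2}$$

(i) *If $0<\delta_k\le1$, $\ell_k=\lceil\delta_k^{-2(1-\nu)/(1+\nu)}\rceil$ and $\lambda_k=1/(2\ell_k)$, then*

$$G(x_{k+1})\le7d_k+4\delta_k.$$

(ii) *If every $A_i$ is 1-ism and $\lambda_k=1/2$, then, for any choice of $\ell_k$,*

$$G(x_{k+1})\le\frac{4d_k}{\ell_k}+\frac54d_k^2.$$

*In case (ii), and in case (i) when $\delta_k\to0$, the sequence $\{x_k\}$ converges strongly to $x^*$.*

*Proof* We divide the argument into four steps.

**Step 1.** *The outer iteration.*

By (1.1), $\Xi\subset Q_k$. Also $R_0=H$, and $\Xi\subset Q_k\cap R_k$ implies $\Xi\subset R_{k+1}$ by the projection inequality. Hence the iteration is well defined and $\|x_k-x_0\|\le\|x^*-x_0\|$.

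Since $x_{k+1}\in R_k$, we have $d_k^2\le\|x_{k+1}-x_0\|^2-\|x_k-x_0\|^2$. Summing gives (3.2).

**Step 2.** *Each inner block stays near $x=x_{k+1}$.*

Fix $k$ and $i$, and suppress these indices. In case (i), Lemma 2.1 applies with $\theta=\delta/\sqrt\ell$, because $\ell^{(1+\nu)/2}\ge\delta^{-(1-\nu)}$. In case (ii), it applies with $\nu=1$.

Let $b$ be the sum of the $\ell$ error terms in (2.2). Thus $b\le\delta^2/4$ in case (i), and $b=0$ in case (ii). Put $r=(d^2+b)^{1/2}$.

As $x\in Q_k$, we have $\langle Ay_t,y_t-x\rangle\ge0$. Summing (2.2) with $v=x$ gives

$$\|u_t-x\|\le r\quad(0\le t\le\ell),\qquad \tfrac34\|u_t-y_t\|^2\le r^2\quad(0\le t<\ell).$$

In particular,

$$\|y_t-x\|\le\sqrt5\,r,\qquad \|u_0-u_\ell\|\le2r. \tag{3.3}$$

For an arbitrary $v\in\Omega$, the same summation and $\operatorname{diam}\Omega\le1$ yield

$$2\lambda\sum_{t<\ell}\langle Ay_t,y_t-v\rangle\le\|u_0-v\|^2-\|u_\ell-v\|^2+b\le4r+b. \tag{3.4}$$

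**Step 3.** *The gap estimates.*

For each $t$, we have the identity

$$\langle Av,x-v\rangle=\langle Ay_t,y_t-v\rangle+\langle Ay_t,x-y_t\rangle+\langle Av-Ay_t,x-y_t\rangle-\langle Av-Ay_t,v-y_t\rangle.$$

The second term on the right is nonpositive.

In case (i), the last two terms together are at most $\|x-y_t\|$, by monotonicity and $\|Av-Ay_t\|\le1$. Averaging over $t$ and using (3.3)–(3.4), we get

$$G(x)\le(4+\sqrt5)r+b\le7d+4\delta.$$

In case (ii), those two terms are at most

$$\|Av-Ay_t\|\,\|x-y_t\|-\|Av-Ay_t\|^2\le\tfrac14\|x-y_t\|^2.$$

Here $r=d$, and averaging gives the stated bound.

**Step 4.** *Strong convergence.*

Under the final assumptions, $G(x_k)\to0$. Every weak cluster point therefore belongs to $\Xi$. Its distance from $x_0$ is at most $\|x^*-x_0\|$, so it equals $x^*$. Thus $x_k\rightharpoonup x^*$. Together with $\|x_k-x_0\|\le\|x^*-x_0\|$, this implies strong convergence. □

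We next prove the squaring law.

**Theorem 3.2** *There is an absolute constant $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, $0\le\nu\le1$ and $m\ge2$,*

$$N_1(\mathcal H_\nu,\varepsilon)\asymp\varepsilon^{-2/(1+\nu)},\qquad N_m(\mathcal H_\nu,\varepsilon)\asymp\varepsilon^{-4/(1+\nu)}.$$

*The second lower bound already holds on finite-dimensional Euclidean balls, for two continuous operators with a common zero, one of which is a known skew linear map of rank two.*

*Proof* **Step 1.** *Upper bounds.*

Normalize $L=D=1$. For $m=1$, monotonicity and (2.3) show that the average of the $y_t$ has gap at most $\frac54N^{-(1+\nu)/2}$.

For general $m$, use Theorem 3.1(i) with $\delta_k=\delta=\varepsilon/11$, and return $x_{k+1}$ as soon as $d_k\le\delta$. This point has gap at most $\varepsilon$. By (3.2), there are at most $1+\delta^{-2}$ outer steps. The total number of rounds is at most $8\delta^{-4/(1+\nu)}$.

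**Step 2.** *A strongly monotone equation whose solution is hard to locate.*

Let $N\ge18$, and put

$$n=2N,\qquad z=\frac1{6\sqrt n},\qquad \omega=\frac{z^{\nu-1}}n=36z^{1+\nu},\qquad a=\frac{\sqrt\omega}{40}.$$

Then $n^{-(1+\nu)/2}\le\omega\le1$. With $B$ as in Lemma 2.3 and $c=(2\eta,4\eta,\dots,2n\eta)$, define

$$F_0x=z^{\nu-1}B(x+c)+\omega x.$$

This map is Lipschitz and $\omega$-strongly monotone on $\mathbb R^n$, so it has a unique zero $p$. Strong monotonicity and Lemma 2.3 give $\|p-p^0\|\le2n\|c\|$.

Fix $0<\eta\le\min\{z/12,a/36\}$ so small that $z/3\le p_j\le3z$ for every $j$. In particular, $\|p\|\le1/2$. Moreover,

$$|x_j|<\eta\ \text{ for }N<j\le n\quad\Longrightarrow\quad\|x-p\|\ge\frac z4\sqrt N>\frac1{40}. \tag{3.5}$$

**Step 3.** *Construction of the system.*

Put

$$\psi(x)=\sqrt\omega\,\bigl(\tfrac1{40}-\|x-p\|\bigr)_+.$$

This function is $\sqrt\omega$-Lipschitz, and $\psi(p)=a$. For $\xi=(x,h,u,u')\in\mathbb R^n\times\mathbb R^3$, define

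$$\begin{aligned}
A_1\xi&=\bigl(F_0x,\ \ h-\psi(x),\ \ u-2\sigma(h)+\psi(x)+a-2\eta,\ \ 0\bigr),\\
A_2\xi&=(0,\ 0,\ u',\ -u).
\end{aligned}\tag{3.6}$$

Both operators vanish at $\xi^*=(p,a,0,0)$, which lies in the unit ball. The operator $A_2$ is skew and has rank two.

To check monotonicity of $A_1$, consider two points and write $\Delta\sigma=\vartheta\Delta h$, where $0\le\vartheta\le1$. We have

$$(\Delta h)^2+(\Delta u)^2-2\vartheta\Delta h\Delta u=\tfrac{1+\vartheta}2(\Delta h-\Delta u)^2+\tfrac{1-\vartheta}2(\Delta h+\Delta u)^2.$$

It follows that

$$\begin{aligned}
\langle\Delta A_1,\Delta\xi\rangle
&\ge\omega\|\Delta x\|^2+\tfrac12(\Delta h-\Delta u)^2-\sqrt\omega\,\|\Delta x\|\,|\Delta h-\Delta u|\\
&\ge\tfrac\omega2\|\Delta x\|^2.
\end{aligned}\tag{3.7}$$

Write $A_1=\Lambda+f$, where $\Lambda=\operatorname{diag}(\omega,\dots,\omega,1,1,0)$. Hide the $K=n+1$ coordinates $(x,h)$.

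On $O_t$ with $t\le N$, we have $\psi(x)=0$ by (3.5), and $\sigma(h)=0$. Also $x_j+c_j>x_t+c_t$ for $t<j\le n$. By Lemma 2.3(ii), $f$ is an $N$-chain.

Consider the lifts $\hat A_1$ and $\hat A_2=EA_2E^*$. The second does not depend on the hidden vectors, so it may be disclosed to the method. In $\hat A_1$, the term containing $B$ has Hölder constant at most 2, and the remaining terms have Lipschitz constant at most 5. On the unit ball the lifted system therefore belongs to $\mathcal H_\nu$, with $L=12$ and $D=2$.

**Step 4.** *Every point $\xi\in O_{N+1}$ of the unit ball has $G(\xi)\ge a/4$.*

Testing $A_2$ at $(0,0,0,\pm1)$ gives $G(\xi)\ge|u|$. We may thus assume that $|u|\le a/4$.

The point $y=(p,a-\frac12,-\frac12,0)$ belongs to the unit ball, and

$$A_1y=(0,-\tfrac12,\tfrac12-4\eta,0).$$

Since $|h|<\eta\le a/36$,

$$\langle A_1y,\xi-y\rangle=\tfrac12(a-h+u)-4\eta\bigl(u+\tfrac12\bigr)\ge\tfrac38a-\tfrac92\eta\ge\tfrac14a.$$

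**Step 5.** *Lower bounds.*

By Lemma 2.2 and (2.4), every method with $N$ rounds has an instance on which, with probability at least $9/10$, its output has gap at least

$$\frac a4\ge\frac1{160}(2N)^{-(1+\nu)/4}.$$

An $\varepsilon$-solution has gap at most $48\varepsilon$. Taking $N$ to be a sufficiently small absolute multiple of $\varepsilon^{-4/(1+\nu)}$, rounded down, proves the bound for $m=2$. For larger $m$, add zero operators.

For $m=1$, use $A_1$ alone and test at $y=(\xi+\xi^*)/2$. By (3.7) and (3.5),

$$\langle A_1y,\xi-y\rangle=\langle A_1y-A_1\xi^*,y-\xi^*\rangle\ge\frac\omega8\|x-p\|^2\ge\frac{(2N)^{-(1+\nu)/2}}{12800}.$$

The same argument gives the lower bound $\varepsilon^{-2/(1+\nu)}$. □

**Remark 3.1** The square comes from two features of (3.6). First, strong monotonicity of size $\omega$ is enough to compensate for a one-way coupling of size $\sqrt\omega$. Second, away from the small interval where $\sigma$ vanishes, the operator $A_1$ dissipates nothing in the direction $\Delta h=\Delta u$. The Minty gap therefore detects an error in $h-u$ to first order. For a single inequality, the method can remove this error by changing the visible coordinate $u$. The second inequality forbids that correction.

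Inverse strong monotonicity limits this effect, and a different exponent results.

**Theorem 3.3** *There is an absolute constant $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, $1/2\le q\le1$ and $m\ge2$,*

$$N_m(\mathcal N_q,\varepsilon)\asymp\Phi_{1-q}(\varepsilon^{-3/2}).$$

*In particular, $N_m(\mathcal N_1,\varepsilon)\asymp\varepsilon^{-3/2}$. The lower bound already holds on finite-dimensional Euclidean balls, for two mappings of which $S_2$ is a known orthogonal projection.*

*Proof* Put $s=1-q$ and $\Gamma=\Phi_s(\varepsilon^{-3/2})$. Note that $\Gamma\ge\log2$.

**Step 1.** *The upper bound.*

Normalize $D=1$. Starting anywhere in $\Omega$, apply $P_\Omega S_1$ a total of $\lceil2\Gamma\rceil$ times, and call the result $x_0$. Every common solution is fixed by this map. Hence

$$r:=\operatorname{dist}(x_0,\Xi)\le e^{-2s\Gamma}=(1+s\varepsilon^{-3/2})^{-2}.$$

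Now apply Theorem 3.1(ii) to the 1-ism operators $A_i/2$. We need their gap to be at most $\varepsilon/2$.

If $s>\varepsilon$, then $r\le\varepsilon$. Take $\ell_k=1$, and stop when $d_k\le\varepsilon/10$. The required accuracy is reached within 101 outer steps, by (3.2).

If $s\le\varepsilon$, take $\ell_k=\lceil\varepsilon^{-1/2}\rceil$, and stop when $d_k\le\sqrt\varepsilon/10$. Again the gap is at most $\varepsilon/2$. The number of additional rounds is at most

$$2\lceil\varepsilon^{-1/2}\rceil(1+100r^2/\varepsilon)\le4\varepsilon^{-1/2}+400r^2\varepsilon^{-3/2}.$$

The last term is at most $400\Gamma$ by (2.1). The first is also $O(\Gamma)$, since $\Gamma\ge\Phi_\varepsilon(\varepsilon^{-1})=\varepsilon^{-1}\log2$.

**Step 2.** *Parameters for the lower bound.*

Put

$$a=40\sqrt\varepsilon,\qquad \ell=\bigl\lfloor\min\{a^{-1},s^{-1/2}\}\bigr\rfloor,\qquad z=a/\sqrt\ell,$$

where $0^{-1/2}=\infty$. For small $\varepsilon$, we have $\ell\ge1$. Let $n$ be the largest integer such that

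$$z^2\sum_{j=0}^{n-1}q^{-2j}\le\tfrac14.$$

Since $q^{-1}\le e^{2s}$ and $s\ell\le1$, the left side with $2\ell$ in place of $n$ is at most $2e^8a^2$. Thus $n\ge2\ell$ when $\varepsilon_0$ is small enough.

Maximality of $n$ gives $1/(4z^2)<\int_0^{n+1}e^{4st}\,dt$, that is, $n+1>\frac14\Phi_s(z^{-2})$. Consequently,

$$N:=n-\ell\ge\tfrac1{12}\Phi_s(z^{-2}).$$

The number $z^{-2}$ is at least an absolute multiple of $\min\{\varepsilon^{-3/2},\varepsilon^{-1}s^{-1/2}\}$. For $s>0$,

$$\Phi_s(\varepsilon^{-1}s^{-1/2})=s^{-1}\log\bigl(1+\sqrt{s\varepsilon^{-2}}\bigr)\ge\tfrac12\Phi_s(\varepsilon^{-2})\ge\tfrac12\Gamma.$$

By (2.1), $N$ is therefore at least an absolute multiple of $\Gamma$.

**Step 3.** *An affine system.*

Work in $\mathbb R^{n+\ell}$. Let $U$ be the forward shift, defined by $(U\xi)_1=0$ and $(U\xi)_j=\xi_{j-1}$. Let $\Pi$ be the orthogonal projection onto the last $\ell$ coordinates. Put

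$$M=I-qU,\qquad p_j=zq^{j-n}\quad(j\le n),\qquad p_j=0\quad(j>n).$$

Then $\|p\|\le1/2$, and $p$ is a common zero of $\xi\mapsto M(\xi-p)$ and $\Pi$.

Consider a point $\xi$ of the unit ball whose coordinates $n-\ell+1,\dots,n$ have Euclidean norm at most $a/8$. If $\|\Pi\xi\|\ge a/8$, testing the second operator at $\Pi\xi/2$ gives

$$G(\xi)\ge\tfrac14\|\Pi\xi\|^2\ge a^2/256. \tag{3.8}$$

Otherwise, the coordinates of $\xi$ with indices greater than $n-\ell$ have norm at most $a/4$. Define

$$w_j=\frac{a\sqrt\ell}8\Bigl(1-\frac{|j-n|}\ell\Bigr)_+.$$

We have $\|w\|^2\le a^2\ell^2/64\le1/64$, so $y=p-w$ lies in the unit ball. Since $s\ell^2\le1$,

$$\langle Mw,w\rangle=s\|w\|^2+\frac q2\sum_j(w_j-w_{j-1})^2\le\frac{a^2}{32}.$$

As $M$ is $\frac12$-ism, this implies $\|Mw\|\le a/4$. The vector $Mw$ is supported on indices greater than $n-\ell$. Hence $|\langle Mw,\xi\rangle|\le a^2/16$.

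For $n-\ell<j\le n$, we have $p_j\ge z$ and $(Mw)_j\ge w_j-w_{j-1}\ge0$. Therefore $\langle Mw,p\rangle\ge zw_n=a^2/8$. Combining these estimates gives

$$\langle M(y-p),\xi-y\rangle=\langle Mw,p\rangle-\langle Mw,\xi\rangle-\langle Mw,w\rangle\ge\frac{a^2}{32}. \tag{3.9}$$

**Step 4.** *Hiding the coordinates.*

Define $p^\eta$ by

$$p^\eta_1=p_1,\qquad p^\eta_j=q\sigma(p^\eta_{j-1})\quad(2\le j\le n),\qquad p^\eta_j=0\quad(j>n).$$

With $\sigma$ applied coordinatewise, put

$$S_1\xi=qU\sigma(\xi)+p^\eta-qU\sigma(p^\eta),\qquad S_2=I-\Pi.$$

The map $S_1$ is $q$-Lipschitz. Both maps fix $p^\eta$, and $\|p^\eta\|\le1/2$. The constant term of $S_1$ is supported on the coordinates $1$ and $n+1$. Thus $-S_1$ is an $N$-chain with $K=n$.

As $\eta\to0$, the map $I-S_1$ converges uniformly to $M(\,\cdot-p)$. For sufficiently small $\eta\le a/(8\sqrt\ell)$, (3.8) and (3.9) therefore show that every point of $O_{N+1}$ in the unit ball has gap at least $a^2/256>4\varepsilon$.

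Lift the system to $I-ES_1E^*$ and $E\Pi E^*$. It belongs to $\mathcal N_q$ with $D=2$, and its second operator does not depend on the hidden vectors. Lemma 2.2 and (2.4) show that $N$ rounds do not suffice. For $m>2$, add zero operators. □

The shift used in this proof is related to the hard contractions of Park and Ryu [17]. For one fixed point problem, lower bounds that survive access to derivatives were obtained by Jang and Ryu [18].

Theorem 3.3 applies directly to the SHVI of [7, 8].

**Corollary 3.1** *Suppose that (1.3) is consistent and that $\Omega$ is known and has diameter at most $D$. Put $q=\max\{1/2,\,1-\tau+\gamma\rho\}$. For $0<\varepsilon\le\varepsilon_0$, a point with $G\le\varepsilon D^2$ can be found using*

$$O\Bigl(\frac1{1-q}\log\bigl(1+(1-q)\varepsilon^{-3/2}\bigr)\Bigr)$$

*evaluations of $F$, $V$ and $S$. For $\mu F=I$, $\gamma=\tau=1$ and $1/2\le\rho<1$, this order is optimal among dimension-free bounds.*

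*Proof* The map $I-\mu F+\gamma V$ is $q$-Lipschitz, and $I-\mu F+\gamma S$ is nonexpansive. Thus the system belongs to $\mathcal N_q$. In the stated special case, these two maps are $V$ and $S$. The examples in Theorem 3.3 then have the required form. □

The squaring law does not extend to operators that come from saddle functions.

**Proposition 3.1** *Consider a system in $\mathcal H_\nu$ with $m=2$ and $\Omega=X\times Y$. Suppose that $A_i=(\nabla_uf_i,-\nabla_vf_i)$, where $f_i(u,v)$ is convex–concave on $\Omega$ and continuously differentiable near it. Then, for $0<\varepsilon\le1$, an $\varepsilon$-solution can be found in $O(\varepsilon^{-2/(1+\nu)})$ rounds.*

*Proof* Normalize $L=D=1$. For $x=(u,v)$ and $y_i=(u_i,v_i)$ in $\Omega$, put

$$\Psi(x;y_1,y_2)=\sum_{i=1}^2\bigl[f_i(u,v_i)-f_i(u_i,v)\bigr].$$

This function is convex in $x$ and concave in $y=(y_1,y_2)$. Its saddle operator on $\Omega^3$ is $\nu$-Hölder with an absolute constant and can be evaluated in two rounds.

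After rescaling, (2.3) and convexity–concavity give averaged points $\bar x,\bar y$ such that

$$\Psi(\bar x;y)-\Psi(x;\bar y)=O(N^{-(1+\nu)/2})$$

uniformly in $x$ and $y$. A common solution $p$ is a saddle point of each $f_i$, so $\Psi(p;\bar y)\le0$. Finally,

$$f_i(u,v_i)-f_i(u_i,v)\ge\langle A_iy_i,x-y_i\rangle.$$

Both Minty gaps are nonnegative on $\Omega$. It follows that $G(\bar x)\le\sup_y\Psi(\bar x;y)=O(N^{-(1+\nu)/2})$. □

We finish by showing why some information about $\Omega$ is needed. The argument adapts the known impossibility of locating fixed points of nonexpansive mappings; see [19].

**Proposition 3.2** *Consider (1.3) with $\mu F=I$ and $\gamma=1$, where $\Omega=\operatorname{Fix}(T)$ is accessible only through a local oracle for $T$. For every method making $N$ queries in, and returning a point of, the unit ball $C$, there is a consistent finite-dimensional instance on which its output has $G>1/8$ with probability greater than $1/3$. One can take $V$ and $S$ to be known constant maps and $T:C\to C$ to be a contraction.*

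*Proof* Let $K=N+1$, and put $p_1=1/40$ and $p_j=\frac12\sigma(p_{j-1})$ for $2\le j\le K$. Choose $\eta$ so small that $\sigma(p_K)>0$. Set $\kappa=1/(4\sigma(p_K))$ and $\theta=1/(2\kappa^2)$. On $\mathbb R^{K+1}$, define

$$T_\pm\xi=\Bigl(\tfrac1{40},\ \tfrac12\sigma(\xi_1),\dots,\tfrac12\sigma(\xi_{K-1}),\ (1-\theta)\xi_{K+1}\pm\theta\kappa\sigma(\xi_K)\Bigr).$$

By convexity of the square, the squared Lipschitz constant of $T_\pm$ is at most $\max\{1/2,1-\theta\}<1$. Its fixed point is $p^\pm=(p_1,\dots,p_K,\pm1/4)$. The first $K$ coordinates of this point have norm at most $1/20$.

Take $T=P_CET_\pm E^*$. Let $V\equiv e$ and $S\equiv-e$, where $e$ is the last coordinate vector. Then $\Omega=\{Ep^\pm\}$, so the system is consistent. For $x\in C$,

$$G(x)=|\langle e,x-Ep^\pm\rangle|+\langle Ep^\pm,x-Ep^\pm\rangle\ge\tfrac34\bigl|\langle e,x\rangle\mp\tfrac14\bigr|-\tfrac{21}{400}.$$

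For every $x$, the right side exceeds $1/8$ for at least one sign.

Both maps $T_\pm$ are $N$-chains, and they agree on each $O_t$. By Lemma 2.2, for some $E$ the method returns the same point for both signs with probability at least $9/10$. For one sign, it therefore fails with probability at least $9/20$. □

**Remark 3.2** The results compare with earlier work as follows.

(a) The convergence theorems in [6–8] give no bound on the number of evaluations. Theorems 3.2 and 3.3 give matching upper and lower bounds when the feasible set is known and bounded. Corollary 3.1 and Proposition 3.2 treat, respectively, a known and an implicit feasible set in (1.3).

(b) For Lipschitz operators, the upper bound $O(\varepsilon^{-2})$ rests on the usual square summability of extragradient steps. Theorem 3.2 shows that, for systems, neither averaging nor anchoring nor any other use of local information improves its order. The upper bound for $m=1$ is the known one from [2, 3].

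(c) The dimensions of our hard examples grow as $\varepsilon\to0$. We count oracle rounds, and not the arithmetic cost of the projection in (3.1). For fixed $m$, counting individual evaluations gives the same orders. The optimal dependence of that count on $m$ is not determined here.

## References

1. Korpelevich, GM: The extragradient method for finding saddle points and other problems. Ekon. Mat. Metody **12**, 747–756 (1976)
2. Nemirovski, A: Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. **15**, 229–251 (2004)
3. Stonyakin, F, Gasnikov, A, Dvurechensky, P, Titov, A, Alkousa, M: Generalized mirror prox algorithm for monotone variational inequalities: universality and inexact oracle. J. Optim. Theory Appl. **194**, 988–1013 (2022)
4. Nemirovsky, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
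5. Ouyang, Y, Xu, Y: Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program. **185**, 1–35 (2021)
6. Censor, Y, Gibali, A, Reich, S, Sabach, S: Common solutions to variational inequalities. Set-Valued Var. Anal. **20**, 229–247 (2012)
7. Kong, ZR, Ceng, LC, Ansari, QH, Pang, CT: Multistep hybrid extragradient method for triple hierarchical variational inequalities. Abstr. Appl. Anal. (2013)
8. Ceng, LC, et al.: J. Inequal. Appl. **2014**, Article 460 (2014)
9. Lampariello, L, Priori, G, Sagratella, S: On the solution of monotone nested variational inequalities. arXiv:2105.13463
10. Dvurechensky, P, Ebner, A, Schnebel, JC, Shtern, S, Staudigl, M: Stochastic variance reduced extragradient methods for solving hierarchical variational inequalities. arXiv:2602.13510
11. Zhou, Q: Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038
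12. Woodworth, B, Srebro, N: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29 (2016)
13. Carmon, Y, Duchi, JC, Hinder, O, Sidford, A: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
14. Haugazeau, Y: Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes. Thesis, Université de Paris (1968)
15. Nadezhkina, N, Takahashi, W: Strong convergence theorem by a hybrid method for nonexpansive mappings and Lipschitz-continuous monotone mappings. SIAM J. Optim. **16**, 1230–1241 (2006)
16. Solodov, MV, Svaiter, BF: A new projection method for variational inequality problems. SIAM J. Control Optim. **37**, 765–776 (1999)
17. Park, J, Ryu, EK: Exact optimal accelerated complexity for fixed-point iterations. In: Proceedings of the 39th International Conference on Machine Learning (2022)
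18. Jang, U, Ryu, EK: Higher-order derivatives do not accelerate the computation of fixed points. arXiv:2607.05947
19. Sikorski, K: Optimal Solution of Nonlinear Equations. Oxford University Press, New York (2001)
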